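\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Monte Carlo Matrix Inversion Beyond the Ulam-von Neumann Barrier:\\ An Optimal Algorithm and Matching Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, up to logarithmic factors and uniformly in the dimension, how many sampled transitions are needed to approximate an entry of $(I-A)^{-1}$ to accuracy $\eps$. The matrix $A$ may be dense, signed and non-normal. We assume only that the powers of $A$ decay at a rate $\gamma<1$ and that the powers of $|A|$ grow at a rate at most $R$. The classical and regenerative Ulam-von Neumann algorithms converge at the usual Monte Carlo rate, under a condition that cannot be met when $\rho(|A|)>1$. We prove that the optimal cost is $\eps^{-\theta}$, where $\theta=\max\{1,\,2\beta/(1+\beta),\,\beta/2\}$ and $\beta=\log(R/\gamma)/\log(1/\gamma)$. The attaining algorithm improves on the bound for truncated random walks quadratically when $R\le1$ and quartically when $R\gamma^2\ge1$. The lower bounds hold for all adaptive randomized algorithms. In particular, the usual Monte Carlo rate is attainable exactly when $R\gamma^3\le1$. For the entire inverse of a $d\times d$ matrix the barrier has no effect on the sampling rate: about $d/\eps$ samples are necessary and sufficient for every $R$.
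\end{abstract}

\section{Introduction}\label{sec:intro}

The Ulam-von Neumann algorithm \cite{FL} estimates $C=(I-A)^{-1}=\sum_kA^k$ by averaging the weights of random walks on the indices of $A$. It can approximate a single entry without reading the whole matrix, but it has two well-known limitations. Its error after $N$ walks decays only as $N^{-1/2}$. Moreover, although the Neumann series converges whenever $\rho(A)<1$, no choice of transition probabilities makes the algorithm converge when $\rho(|A|)>1$ \cite{JML}. We call this threshold the \emph{Ulam-von Neumann barrier}.

Ghosh, Horesh, Kalantzis, Lu and Nowicki \cite{GHKLN} observed that a chain which revisits a state carries information that the classical estimator discards. Their regenerative algorithm uses each transition in many estimates, and in their experiments it reaches a smaller entrywise error from the same number of sampled entries. Its analysis, however, retains both the rate $N^{-1/2}$ and the classical convergence condition. This raises the question of how much can be gained by the best possible use of the sampled transitions, on either side of the barrier.

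We answer this question for an individual entry and for the entire inverse. Suppose that $A^k$ decays like $\gamma^k$ and $|A|^k$ grows at most like $R^k$, in the sense of Definition~\ref{def:class}, and put
\begin{equation}\label{eq:theta}
\beta=\frac{\log(R/\gamma)}{\log(1/\gamma)},\qquad
\theta=\max\Big\{1,\ \frac{2\beta}{1+\beta},\ \frac\beta2\Big\}.
\end{equation}
The optimal cost of one entry is $\eps^{-\theta}$, up to powers of $\log(1/\eps)$. There are three regimes.
\begin{center}
\begin{tabular}{llcc}
\hline
Regime & & Bound for truncated walks & Optimal cost\\ \hline
$R\le1$ & $(\beta\le1)$ & $\eps^{-2}$ & $\eps^{-1}$\\
$1\le R\le\gamma^{-2}$ & $(1\le\beta\le3)$ & $\eps^{-2\beta}$ & $\eps^{-2\beta/(1+\beta)}$\\
$R\ge\gamma^{-2}$ & $(\beta\ge3)$ & $\eps^{-2\beta}$ & $\eps^{-\beta/2}$\\ \hline
\end{tabular}
\end{center}
For example, when $\gamma=1/2$ and $R=2$ the cost drops from $\eps^{-4}$ to $\eps^{-4/3}$.

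The contributions are the following.
\begin{itemize}
\item {\bf Algorithm:} Algorithm~\ref{alg:main} explores the matrix from both indices of the requested entry and attains the exponent $\theta$ (Theorem~\ref{thm:upper}). Its main new component estimates the inner product of two vectors that are accessible only through signed random walks. The variance of this estimate benefits from the cancellation in both vectors.
\item {\bf Optimality:} No algorithm has a smaller exponent, even if it may also read arbitrary entries of $A$ (Theorem~\ref{thm:lower}). Thus the barrier $R=1$ is a phase transition of the problem itself, and there is a second transition at $R\gamma^2=1$.
\item {\bf The entire inverse:} For a maximum entrywise error of $\eps$, $O(d\eps^{-1}\log d)$ samples suffice for every $R$, and $\Omega(d/\eps)$ are needed when $d\ge1/\eps$ (Theorem~\ref{thm:whole}). The trajectory generated by the algorithm of \cite{GHKLN} can serve as the source of samples.
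\end{itemize}

\textbf{Related work.} The convergence criterion for the classical algorithm is due to Ji, Mascagni and Li \cite{JML}. The combination of local pushes with random walks comes from PageRank estimation \cite{LBG} and was applied to linear systems in \cite{SBL}. Sharp query bounds are known for PageRank, where the matrix is nonnegative \cite{BJTWY,CWY}. For row diagonally dominant systems, Kwok, Wei and Yang \cite{KWY}, extending \cite{AKP}, obtain cost $\eps^{-2}$. They obtain $\eps^{-2/3}$ if the matrix is also column dominant and its nonzero entries are bounded below, an assumption that excludes the dense blocks of small entries allowed here. Randomly sparsified iteration \cite{WW} can also beat the Monte Carlo rate, under a contraction condition in the $1$-norm. All of these results lie below the barrier.

Beyond the barrier, Andoni, Krauthgamer and Pogrow \cite{AKP} showed that one coordinate of a well-conditioned positive definite system can require polynomially many probes of the right-hand side. Closest to our setting, Montanaro and Shao \cite{MS} study an entry of $f(A)$ for $s$-sparse Hermitian $A$. For approximate degree $k$ they place its cost between roughly $(s/2)^{k/6}$ and $s^k$, and they give random walk algorithms whose cost for $A^k$ grows like $\|A\|_1^{2k}\eps^{-2}$. Our bound for $A^k$ grows like $(R\gamma^2)^{k/2}\eps^{-3/2}$ and requires neither sparsity nor symmetry.

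We use several known devices: inclusion weights \cite{HT}, adjoint error correction \cite{PG}, inverse sampling \cite{Hal}, randomized truncation \cite{RG} and entrywise sparsification \cite{AM}. The inner product estimator is in the spirit of precision sampling \cite{AKO} and of the overlap estimator of \cite{VdN}, which assumes exact access to coordinates. The last lower bound adapts the glued trees of \cite{CCDFGS}, with decoys in the spirit of \cite{GHV}.

\textbf{Organization.} Section~\ref{sec:back} sets up the problem and two sampling tools. The algorithm is described in Section~\ref{sec:alg} and analyzed in Section~\ref{sec:analysis}. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:concl} concludes. Appendix~\ref{app:walk} contains a deferred proof, and Appendix~\ref{app:whole} treats the entire inverse.

\textbf{Notation.} Absolute values and inequalities of vectors and matrices are entrywise. We write $x(v)$ for a coordinate of $x$, $e_v$ for a coordinate vector, $\one$ for the vector of ones, $\rho$ for the spectral radius, and $\|\cdot\|_p$ for vector norms and induced matrix norms. The parameters $\gamma,R,M$ below are fixed, and $\eps$ is sufficiently small in terms of them. We write $a\lesssim b$ if $a\le c\,b\log^{c'}(1/\eps)$, where $c=c(\gamma,R,M)$ and $c'$ is absolute. We write $a\asymp b$ if $a/b$ lies between two positive constants depending only on $\gamma,R,M$. No constant depends on the dimension.

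\section{Monte Carlo matrix inversion and the Ulam-von Neumann barrier}\label{sec:back}

Let $A\in\mathbb R^{d\times d}$. A \emph{row sample} at $u$ returns the sum $\sum_v|A_{u,v}|$. If this sum is positive, it also returns an index $v$ drawn with probability
\[
P_{u,v}=\frac{|A_{u,v}|}{\sum_w|A_{u,w}|},
\]
together with $A_{u,v}$. This is one transition of the chain used in \cite{GHKLN}. A \emph{column sample} is a row sample of $A^\top$, so the two coincide for symmetric matrices. An \emph{entry query} returns a specified entry. Each of these counts as one \emph{access}.

Our algorithm uses only row and column samples. Its \emph{cost} counts accesses, arithmetic and dictionary operations, and draws from elementary distributions. The lower bounds count accesses only and allow all three kinds.

\begin{definition}\label{def:class}
For $0<\gamma<1$, $R\ge\gamma$ and $M\ge2$, let $\cA=\cA(\gamma,R,M)$ be the set of real square matrices, of any order, such that for all $t\ge0$,
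\[
\|A^t\|_2\le M\gamma^t,\qquad \big\||A|^t\big\|_1\le MR^t,\qquad \big\||A|^t\big\|_\infty\le MR^t .
\]
\end{definition}

The class contains every matrix with $\|A\|_2\le\gamma$ and $\|A\|_1,\|A\|_\infty\le R$. By Gelfand's formula, every matrix with $\rho(A)<\gamma$ and $\rho(|A|)<R$ belongs to it for some $M$.

Throughout, $K$ is the least positive integer with $M\gamma^{K+1}/(1-\gamma)\le\eps/2$. Then $\gamma^K\asymp\eps$, and truncating the Neumann series after $A^K$ changes each entry by at most $\eps/2$. We normalize by setting
\[
G=A/\gamma,\qquad \lambda=R/\gamma=\gamma^{-\beta}\ge1 .
\]
Thus $\|G^t\|_2\le M$, and the row and column sums of $|G|^t$ are at most $M\lambda^t$.

If $\|A\|_\infty\le R$, a classical walk of length $k$ has weight at most $R^k$ in modulus. About $\max\{1,R\}^{2K}\eps^{-2}\asymp\eps^{-2\max\{1,\beta\}}$ truncated walks therefore suffice. This is the bound quoted in the introduction.

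Our first tool is a walk whose weight has constant modulus, for any matrix in $\cA$. Put
\[
\eta=\eps^{\theta+1},\qquad Z=\big\lceil 4M^3(K+1)^2(1+\log(1/\eta))\big\rceil\lesssim1 .
\]
A \emph{forward walk} of length $t\le K$ from $u$ returns the pair $(v,\sigma)$, where $\sigma=\pm1$, with probability
\begin{equation}\label{eq:walk}
\frac{[\,|G|^t\,]_{u,v}+\sigma[G^t]_{u,v}}{2Z\lambda^t},
\end{equation}
and otherwise \emph{fails}. A \emph{backward walk} is a forward walk for $G^\top$.

\begin{lemma}\label{lem:walk}
For $A\in\cA$, a forward or backward walk can be simulated at cost $O(Z)$, up to total variation distance $\eta$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:walk}.
\end{proof}

The second tool counts an entry only once, however often it is sampled.

\begin{lemma}\label{lem:HT}
Suppose that a number $g\ne0$ is observed a Poisson number of times with mean $\mu>0$. Define its \emph{inclusion estimate} $\tilde g$ to be $g/(1-e^{-\mu})$ if it is observed at least once, and $0$ otherwise. Then $\ex\tilde g=g$, $\ex|\tilde g|=|g|$, and
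\[
\operatorname{Var}\tilde g=\frac{g^2}{e^\mu-1}\le g^2\min\{\mu^{-1},\mu^{-2}\}.
\]
\end{lemma}
\begin{proof}
The identities are immediate, and $e^\mu-1\ge\max\{\mu,\mu^2\}$.
\end{proof}

To \emph{sample row $u$ of $G$ at rate $D$} means to take a Poisson number of row samples at $u$, with mean $D\sum_v|G_{u,v}|$. The entries of that row are then observed independent Poisson numbers of times, with means $D|G_{u,v}|$. The expected cost is $O(1+DM\lambda)$. Columns are sampled at a given rate in the same way.

\section{A bidirectional Ulam-von Neumann algorithm}\label{sec:alg}

Fix the requested entry $(i,j)$, and write $x_t=(G^\top)^te_i$ and $y_t=G^te_j$. Then $[G^k]_{i,j}=x_t^\top y_{k-t}$ for $0\le t\le k$. Low powers must be estimated very accurately but involve little cancellation. High powers need little accuracy but may involve a great deal of cancellation. We use a different estimator for each case.

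\subsection{The estimator for low powers}\label{sec:low}

Fix $1\le k\le K$ and a positive integer $N$. For $1\le t<k$, run $N$ forward walks of length $t$ from $i$. Let $\hat x_t$ be the average of the vectors $Z\lambda^t\sigma e_v$, where a failed walk contributes zero. Define $\hat y_t$ similarly from backward walks started at $j$, and put $\hat x_0=e_i$ and $\hat y_0=e_j$. Consider
\begin{equation}\label{eq:Phi}
\Phi=\sum_{t=0}^{k-1}\hat x_t^\top G\,\hat y_{k-1-t}-\sum_{t=1}^{k-1}\hat x_t^\top\hat y_{k-t}.
\end{equation}
The second sum is computed exactly. Each term $x^\top Gy$ of the first sum, with $x,y\neq0$, is estimated as follows. Sample each row $u$ in the support of $x$ at rate $a_u=N|x(u)|/\|x\|_1$, and each column $v$ in the support of $y$ at rate $b_v=N|y(v)|/\|y\|_1$. Then replace $G_{u,v}$ by its inclusion estimate with $\mu=(a_u+b_v)|G_{u,v}|$.

\subsection{The estimator for high powers}\label{sec:high}

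Let $m=\lceil k/2\rceil$ and $m'=k-m$. The estimator has parameters $\tau\in(0,1]$, $D\ge2M^3\lambda K$ and $N$. It builds implicit approximations of $x_m$ and $y_{m'}$ and then estimates their inner product.

\paragraph{The push.} Put $\tau_t=\tau\lambda^{t-m}$ and $g_0=e_i$. For $t=0,\dots,m$ we construct sparse vectors $h_t$ and $r_t$, calling $r_t$ a \emph{residual}. The vectors
\[
z_t=\sum_{l<t}(G^\top)^{t-l}r_l,\qquad x_t^*=g_t+z_t
\]
are never formed. Stage $t$ consists of three steps.
\begin{enumerate}
\item[(a)] For each $v$ in the support of $g_t$, estimate $x_t^*(v)$ to within $\tau_t$. For each $l<t$, the corresponding term of $z_t(v)$ is estimated by averaging $Z\lambda^{t-l}\sigma r_l(w)$ over the outcomes $(w,\sigma)$ of backward walks of length $t-l$ from $v$, with failures counted as zero.
\item[(b)] If the estimate at $v$ is $\hat a$, put $h_t(v)=\sgn(\hat a)\max\{|\hat a|-2\tau_t,0\}$. Put $h_t=0$ outside the support of $g_t$, and let $r_t=g_t-h_t$.
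\item[(c)] If $t<m$, sample each row in the support of $h_t$ at rate $D$. Put $g_{t+1}=\tilde G_t^\top h_t$, where $\tilde G_t$ contains the resulting inclusion estimates.
\end{enumerate}
Step (a) prevents us from pushing mass that is cancelled by earlier residuals. This matters because deleting coordinates between applications of a non-normal matrix can destroy the boundedness of its powers.

The result is the representation $x^*:=x_m^*=h+f$, where $h=h_m$ and
\[
f=\sum_{t=0}^m(G^\top)^{m-t}r_t .
\]
An independent run with $(G^\top,j,m')$ in place of $(G,i,m)$ gives $y^*=h'+f'$, where $f'=\sum_{t=0}^{m'}G^{m'-t}r'_t$.

\paragraph{Trials and draws.} Define
\[
\bar\tau=3M(K+1)\tau,\quad \alpha=\frac1{(k+2)Z\bar\tau},\quad
S=\sum_t\lambda^{m-t}\|r_t\|_1+\sum_t\lambda^{m'-t}\|r'_t\|_1,\quad V=\frac{ZS}{\alpha}.
\]
If $S=0$, we return $h^\top h'$. Otherwise we access $f$ and $f'$ in two ways.

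A \emph{trial} at an index $w$ selects one of the $k+2$ residuals uniformly. If it selects $r_t$, it runs a backward walk of length $m-t$ from $w$. On the outcome $(v,\sigma)$ it returns $(\sigma\sgn r_t(v),0)$ with probability $\lambda^{m-t}|r_t(v)|/\bar\tau$, a number which is at most one by Lemma~\ref{lem:push} below. If it selects $r'_t$, it does the same with $m'$, a forward walk and the second coordinate. In all other cases it returns $(0,0)$. A nonzero outcome is called a \emph{mark}. By \eqref{eq:walk}, a trial has mean $\alpha(f(w),f'(w))$, and it yields a mark with probability $q(w)$, where
\[
q=\alpha\sum_t(|G|^\top)^{m-t}|r_t|+\alpha\sum_t|G|^{m'-t}|r'_t| .
\]

A \emph{draw} selects a coordinate $r_t(v)$ with probability $\lambda^{m-t}|r_t(v)|/S$, or a coordinate $r'_t(v)$ with probability $\lambda^{m'-t}|r'_t(v)|/S$. It then runs from $v$ a forward walk of length $m-t$, or a backward walk of length $m'-t$, respectively. By \eqref{eq:walk},
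\begin{equation}\label{eq:draw}
\pr[\text{the draw ends at }w]=\frac{q(w)}{\alpha^2V},\qquad\text{and hence}\qquad\sum_wq(w)\le\alpha^2V .
\end{equation}

\paragraph{The inner product.} We compute $h^\top h'$ exactly. To estimate $h^\top f'$, we estimate $f'(w)$ by a sample mean of $\lceil Nh(w)^2/\|h\|_2^2\rceil$ trials, divided by $\alpha$, at each $w$ in the support of $h$. The term $f^\top h'$ is treated symmetrically.

For $f^\top f'$, put $n_*=\lceil V\rceil+1$ and $\ell=8\log(4n_*^3)$. A \emph{probe} at $w$ runs independent trials at $w$ in three phases.
\begin{enumerate}
\item[(1)] Collect marks until their number $n\ge1$ equals $n_*$ or their sum has maximum norm at least $\sqrt{\ell n}$.
\item[(2)] Let $\hat\mu$ be the mean first coordinate of the next $n$ marks. Let $\hat\nu$ be the mean second coordinate of the $n$ marks after those.
\item[(3)] Let $T_3$ be the number of further trials needed for three more marks, and put $\hat q=2/(T_3-1)$.
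\end{enumerate}
Let $Y=\hat q\hat\mu\hat\nu$, and let $T$ be the total number of trials in the probe.

A probe can be very long, so it is run with a random budget. One \emph{replicate} performs a draw, obtaining $w$, and independently chooses $U\in\{1,\dots,N\}$ with $\pr[U\ge t]=1/t$ for $1\le t\le N$. It runs a probe at $w$ for at most $U$ trials. It returns $VTY$ if the probe finishes, and $0$ if the draw fails or the probe is interrupted. The estimate of $f^\top f'$ is the average of $N$ independent replicates. The sum of the four inner products is our estimate of $[G^k]_{i,j}$.

\subsection{The complete algorithm}

\begin{algorithm}[Bidirectional Ulam-von Neumann algorithm]\label{alg:main}
The input consists of $i,j,\eps$ and the parameters $\gamma,R,M$. For $k=1,\dots,K$:
\begin{enumerate}
\item Set the target accuracy $\delta_k=\min\{1,\ \eps\gamma^{-k}/(2K)\}$.
\item Choose the estimator of Section~\ref{sec:low} if $k\le K/(1+\beta)$, and that of Section~\ref{sec:high} otherwise. Set its parameters for accuracy $\delta_k$ as in Section~\ref{sec:analysis}.
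\item Let $\hat c_k$ be the median of $\lceil8\log(10K)\rceil$ independent runs.
\end{enumerate}
Output $\widehat C_{i,j}=I_{i,j}+\sum_{k=1}^K\gamma^k\hat c_k$.
\end{algorithm}

\section{Probabilistic analysis of the bidirectional algorithm}\label{sec:analysis}

We first analyze an \emph{ideal version} of the algorithm. In it, walks have exactly the law \eqref{eq:walk}, and an estimate in step (a) that misses the interval $[x_t^*(v)-\tau_t,\,x_t^*(v)+\tau_t]$ is moved to the nearest endpoint. Lemma~\ref{lem:push} shows that each such correction has conditional probability at most $\eta$.

The next two theorems concern the ideal version. In both, $A\in\cA$, $1\le k\le K$ and $\eps/(2K)\le\delta\le1$.

\begin{theorem}\label{thm:low}
With a suitable $N$, the estimator of Section~\ref{sec:low} is within $\delta$ of $[G^k]_{i,j}$ with probability at least $3/4$, and its expected cost is $\lesssim\lambda^k/\delta$.
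\end{theorem}
\begin{proof}
See Section~\ref{sec:prooflow}.
\end{proof}

\begin{theorem}\label{thm:high}
With suitable $\tau,D,N$, the estimator of Section~\ref{sec:high} is within $\delta$ of $[G^k]_{i,j}$ with probability at least $3/4$, and its expected cost is $\lesssim\lambda^{k/2}\delta^{-3/2}$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:proofhigh}.
\end{proof}

\begin{theorem}\label{thm:upper}
There is a cost limit $\lesssim\eps^{-\theta}$ such that Algorithm~\ref{alg:main}, stopped at this limit, satisfies
\[
\pr\big[\,|\widehat C_{i,j}-C_{i,j}|\le\eps\,\big]\ge2/3
\]
for every $A\in\cA(\gamma,R,M)$ and all $i,j$.
\end{theorem}
\begin{proof}
Consider the ideal version. By Hoeffding's inequality, each median misses its target accuracy with probability at most $1/(10K)$. If none does, the total error is at most $\eps/2+\sum_k\gamma^k\delta_k\le\eps$.

Write $k=\phi K$. Then $\lambda^k\asymp\eps^{-\beta\phi}$ and $1/\delta_k\lesssim\eps^{-(1-\phi)}$. The exponents of $1/\eps$ in Theorems~\ref{thm:low} and~\ref{thm:high} are therefore
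\[
\beta\phi+(1-\phi)\qquad\text{and}\qquad\tfrac12\beta\phi+\tfrac32(1-\phi).
\]
Both are affine in $\phi$, and both equal $2\beta/(1+\beta)$ at the switching point $\phi=1/(1+\beta)$. The first equals $1$ at $\phi=0$, and the second equals $\beta/2$ at $\phi=1$. Hence the expected total cost has an upper bound $L\lesssim\eps^{-\theta}$.

Stop the algorithm at cost $100L$. This adds at most $1/100$ to the failure probability. Finally, couple the actual and ideal versions step by step. There are at most $100L$ walks and estimates in step (a), and each causes a first disagreement with probability at most $\eta$. Since $100L\eta\to0$ as $\eps\to0$, the theorem follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:low}}\label{sec:prooflow}

Put $\xi_t=\hat x_t-x_t$ and $\xi'_t=\hat y_t-y_t$, so that $\xi_0=\xi'_0=0$. By \eqref{eq:walk}, $\hat x_t$ is unbiased, with
\[
\|\hat x_t\|_1\le Z\lambda^t,\qquad \ex\|\xi_t\|_2^2\le Z^2\lambda^{2t}/N,
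\]
and the same bounds hold for $\hat y_t$ and $\xi'_t$.

Expand \eqref{eq:Phi}. The terms containing no error sum to $[G^k]_{i,j}$. The terms linear in the errors cancel, because $Gy_{t-1}=y_t$ and $G^\top x_{t-1}=x_t$. Thus
\[
\Phi-[G^k]_{i,j}=\sum_{t=0}^{k-1}\xi_t^\top G\xi'_{k-1-t}-\sum_{t=1}^{k-1}\xi_t^\top\xi'_{k-t}.
\]
The Cauchy-Schwarz inequality gives $\ex|\Phi-[G^k]_{i,j}|\le2kMZ^2\lambda^k/N$.

Now condition on the vectors $\hat x_t$ and $\hat y_t$. By Lemma~\ref{lem:HT}, the estimate of a term $x^\top Gy$ is unbiased. Summing over the supports of $x$ and $y$, its variance is at most
\[
\sum_{u,v}\frac{x(u)^2y(v)^2}{(a_u+b_v)^2}\le\sum_{u,v}\frac{x(u)^2y(v)^2}{4a_ub_v}
=\frac{\|x\|_1^2\|y\|_1^2}{4N^2}\le\Big(\frac{Z^2\lambda^k}{N}\Big)^2 .
\]
The mean absolute error of the whole estimator is therefore at most $3kMZ^2\lambda^k/N$. Take $N=\lceil12kMZ^2\lambda^k/\delta\rceil$ and apply Markov's inequality. All supports have size at most $N$, and $\sum_ua_u=\sum_vb_v=N$, so the expected cost is $\lesssim N$. \qed

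\subsection{Proof of Theorem~\ref{thm:high}}\label{sec:proofhigh}

The first lemma describes the push. It applies equally to the run that produces $y^*$.

\begin{lemma}\label{lem:push}
In the ideal version the following hold.
\begin{enumerate}
\item[(i)] $|h|+|f|=|x^*|$, and $\lambda^{m-t}\|r_t\|_\infty\le\bar\tau$ for every $t$.
\item[(ii)] With $\lesssim1$ walks per estimate in step (a), each estimate needs correction with conditional probability at most $\eta$.
\item[(iii)] $\ex\|r_t\|_1\le2M\lambda^t$, and the expected cost of the push is $\lesssim D\lambda^m/\tau$.
\item[(iv)] $\ex\|x^*\|_2^2\le2M^2$, and $\ex\big[(y^\top(x^*-x_m))^2\big]\le2KM^4\|y\|_2^2/D^2$ for every fixed $y$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $f_t=x_t^*-h_t=r_t+z_t$. Then $f_m=f$ and $z_{t+1}=G^\top f_t$.

(i) The estimates in step (a) have error at most $\tau_t$. Hence $h_t(v)$ lies between $0$ and $x_t^*(v)$, which gives $|h_t|+|f_t|=|x_t^*|$. Also, $h_t(v)\ne0$ only if $|x_t^*(v)|>\tau_t$.

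On the support of $g_t$ we have $|f_t(v)|\le3\tau_t$, and elsewhere $f_t(v)=z_t(v)$. Thus $|z_{t+1}|\le|G|^\top(|z_t|+3\tau_t\one)$, and by induction
\[
|z_t|\le3\sum_{l<t}\tau_l(|G|^\top)^{t-l}\one\le3tM\tau_t\one .
\]
The residual $r_t=f_t-z_t$ vanishes outside the support of $g_t$. Therefore $\|r_t\|_\infty\le3M(K+1)\tau_t$, as claimed.

(ii) By (i), each variable averaged in step (a) of stage $t$ has modulus at most $3M(K+1)Z\tau_t$. By \eqref{eq:walk}, it is unbiased for the corresponding term of $z_t(v)$. Hoeffding's inequality shows that $\lesssim1$ walks estimate each of the at most $K$ terms to within $\tau_t/K$, except with probability $\eta/K$.

(iii) Let $\ex_t$ denote expectation conditional on everything preceding step (c) of stage $t$. By Lemma~\ref{lem:HT},
\[
\ex_t\big[|g_{t+1}|+|z_{t+1}|\big]\le|G|^\top(|h_t|+|f_t|)=|G|^\top|x_t^*| .
\]
By induction, both $\ex|g_t|$ and $\ex|x_t^*|$ are at most $(|G|^\top)^te_i$, whose $1$-norm is at most $M\lambda^t$. Since $|r_t|\le|g_t|+|x_t^*|$, the first claim follows.

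The support of $h_t$ has at most $\|x_t^*\|_1/\tau_t$ elements, so its expected size is at most $M\lambda^m/\tau$. Each element causes $\lesssim D$ row samples on average. Each sample adds at most one element to the support of $g_{t+1}$, and by (ii) that element costs $\lesssim1$ to process.

(iv) We have $x_{t+1}^*=G^\top x_t^*+\zeta_t$, where $\zeta_t=(\tilde G_t-G)^\top h_t$ and $\ex_t\zeta_t=0$. Therefore
\[
x_t^*=x_t+\sum_{l<t}(G^\top)^{t-1-l}\zeta_l ,
\]
and the summands are martingale differences. The sampled entries of $\tilde G_t$ are independent, so Lemma~\ref{lem:HT} and $|h_t|\le|x_t^*|$ give
\[
\ex_t\|\zeta_t\|_2^2\le\frac{M\lambda}{D}\|x_t^*\|_2^2,\qquad
\ex_t\big[(y^\top\zeta_t)^2\big]\le\frac{\|x_t^*\|_2^2\|y\|_2^2}{D^2}.
\]
The first bound yields $\ex\|x_t^*\|_2^2\le M^2+(M^3\lambda/D)\sum_{l<t}\ex\|x_l^*\|_2^2$. Since $D\ge2M^3\lambda K$, induction gives $\ex\|x_t^*\|_2^2\le2M^2$. Applying the second bound to the vectors $G^{m-1-l}y$ and summing over $l$ completes the proof.
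\end{proof}

The next lemma is the key estimate. Its bound involves the Euclidean norms of $f$ and $f'$, in which all cancellation has already taken place, and only the first power of the large quantity $V$.

\begin{lemma}\label{lem:overlap}
Condition on both pushes. The estimate of $f^\top f'$ uses $N$ draws and on average at most $N(1+\log N)$ trials. Its mean squared error is
\[
O\Big(\frac{\ell\,V}{N}\big(1+\|f\|_2^2+\|f'\|_2^2\big)\Big),
\]
with an absolute constant.
\end{lemma}
\begin{proof}
The bound on trials follows from $\ex U\le1+\log N$.

Fix $w$ with $q=q(w)>0$, and consider an uninterrupted probe at $w$. The marks are i.i.d.\ with mean
\[
(\mu,\nu)=\alpha(f(w),f'(w))/q .
\]
They are independent of the waiting times between marks, which are i.i.d.\ geometric with mean $1/q$. Put $a=\max\{|\mu|,|\nu|\}\le1$.

From $\pr[T_3=t]=\binom{t-1}{2}q^3(1-q)^{t-3}$ we obtain $\ex\hat q=q$ and $\ex\hat q^2\le2q^2$. Also $T_3\hat q\le3$. Given $n$, the variables $\hat q,\hat\mu,\hat\nu$ are independent, so $\ex Y=q\mu\nu$.

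Given all the marks, $T-T_3$ has mean $3n/q$ and is independent of $T_3$. Hence
\[
\ex[T\hat q^2\mid\text{marks}]\le6nq+3q\le9nq .
\]
Given $n$, both $\hat\mu$ and $\hat\nu$ have second moment at most $a^2+1/n$. It follows that
\begin{equation}\label{eq:TY1}
\ex[TY^2]\le9q\,\ex\big[na^4+2a^2+1/n\big].
\end{equation}

Consider the event that, for every $t\le n_*$, the sum of the first $t$ marks is within $\frac12\sqrt{\ell t}$ of its mean in maximum norm. By Hoeffding's inequality, its complement has probability at most $4n_*e^{-\ell/8}=n_*^{-2}$. On this event, the fact that phase (1) did not stop at $n-1$ gives $(n-1)a^2\le9\ell/4$, and so $na^2\le3\ell$. If also $n<n_*$, then $na\ge\frac12\sqrt{\ell n}$, and so $1/n\le a^2$. On the complement we use $na^4+1/n\le n_*+1$. Substituting in \eqref{eq:TY1},
\begin{equation}\label{eq:TY2}
\ex[TY^2]\le27q\big((\ell+1)a^2+1/n_*\big).
\end{equation}

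Now let $w$ come from a draw, and put $Y=0$ and $T=1$ if the draw fails. Note that $q(w)=0$ implies $f(w)=f'(w)=0$. By \eqref{eq:draw},
\[
V\,\ex Y=\sum_w\frac{q(w)^2\mu(w)\nu(w)}{\alpha^2}=f^\top f'.
\]
Since $q(w)^2a(w)^2\le\alpha^2(f(w)^2+f'(w)^2)$, $q(w)\le1$ and $n_*\ge V$, averaging \eqref{eq:TY2} gives
\[
\Sigma:=V^2\,\ex[TY^2]\le27V\big((\ell+1)(\|f\|_2^2+\|f'\|_2^2)+1\big).
\]

A probe of length $T\le N$ finishes within its budget with probability $1/T$. A replicate therefore has mean $V\ex[Y;\,T\le N]$ and second moment at most $\Sigma$. Its squared bias is at most $V^2\ex[Y^2;\,T>N]\le\Sigma/N$. The average of $N$ replicates thus has mean squared error at most $2\Sigma/N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:high}]
Write
\[
(x^*)^\top y^*-[G^k]_{i,j}=(x^*-x_m)^\top y^*+x_m^\top(y^*-y_{m'}).
\]
The pushes are independent, so by Lemma~\ref{lem:push}(iv) each term has second moment at most $4KM^6/D^2$. We can therefore choose $D\lesssim1/\delta$ so that the left side has modulus at most $\delta/2$ with probability at least $0.95$.

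Lemma~\ref{lem:push}(iii) gives $\ex V\lesssim\lambda^m\tau$. By Markov's inequality and parts (i) and (iv) of that lemma, with probability at least $0.9$ we have $V\lesssim\lambda^m\tau$ and $h,f,h',f'$ all have Euclidean norm $\lesssim1$. Condition on pushes with these properties.

By \eqref{eq:draw}, the unbiased estimate of $h^\top f'$ has variance at most
\[
\sum_{w:\,h(w)\ne0}\frac{h(w)^2q(w)}{\alpha^2\lceil Nh(w)^2/\|h\|_2^2\rceil}\le\frac{V\|h\|_2^2}{N},
\]
and similarly for $f^\top h'$. Together with Lemma~\ref{lem:overlap}, this shows that $(x^*)^\top y^*$ is estimated with mean squared error $\lesssim\lambda^m\tau/N$. For some $N\lesssim1+\lambda^m\tau/\delta^2$, this second error is at most $\delta/2$ with probability at least $0.9$. The total failure probability is at most $1/4$.

The expected cost is
\[
\lesssim\frac{D\lambda^m}{\tau}+N\lesssim\lambda^m\Big(\frac1{\delta\tau}+\frac{\tau}{\delta^2}\Big).
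\]
Take $\tau=\sqrt\delta$ and use $m\le(k+1)/2$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There is a constant $c=c(\gamma,R)>0$ with the following property. Suppose that a randomized algorithm makes at most $N$ accesses and, for every $A\in\cA(\gamma,R,2)$ and all $i,j$, estimates $C_{i,j}$ to within $\eps$ with probability at least $2/3$. Then $N\ge c\,\eps^{-\theta}$. This holds already for matrices of order polynomial in $1/\eps$.
\end{theorem}

We prove one bound for each term of \eqref{eq:theta}. The second and third terms matter only when $\beta>1$, which we assume when treating them.

All our matrices are \emph{layered}: the indices are partitioned into layers $V_0,V_1,\dots$, and the nonzero entries lie in the blocks $V_{t-1}\times V_t$. Each norm in Definition~\ref{def:class} is then a maximum over products of consecutive blocks. Put
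\[
s_t=2^{\lfloor 2t\log_2\lambda\rfloor-\lfloor2(t-1)\log_2\lambda\rfloor},\qquad W=s_1\cdots s_m\asymp\lambda^{2m},
\]
where $m$ will be chosen below. A product of $l$ consecutive numbers $s_t$ is at most $2\lambda^{2l}$. This gives a membership test:
\begin{quote}
$(*)$ A layered matrix belongs to $\cA(\gamma,R,2)$ if its blocks have spectral norm at most $\gamma$ and absolute row and column sums at most $\gamma\sqrt s$, where $s$ runs through $s_1,\dots,s_m,s_m,\dots,s_1$, possibly with an extra $1$ in the middle.
\end{quote}

\subsection{A dense block between two trees}

Take a tree directed away from $i$ and a tree directed towards $j$. Each has $a\ge4$ leaves, and the product of the weights along every root-to-leaf path is $w>0$. Join each leaf of the first tree to each leaf of the second by an entry $\pm\gamma/a$, with independent uniform signs. This block has spectral norm, row sums and column sums at most $\gamma$ in absolute value. If $X$ is the sum of the $a^2$ signs, then
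\[
C_{i,j}=w^2\gamma X/a .
\]

The magnitudes of the entries are fixed, so an access reveals at most one sign. After at most $a^2/2$ accesses, at least $a^2/2$ signs remain independent and uniform. Their sum takes each value with probability at most $\sqrt2/a$, and an interval of length $a/4$ contains at most $a/8+1$ of its possible values. Hence any estimate is within $a/8$ of $X$ with probability at most $\sqrt2/8+\sqrt2/a<2/3$. We conclude that
\begin{equation}\label{eq:block}
\eps\le w^2\gamma/8\quad\Longrightarrow\quad N>a^2/2 .
\end{equation}

First let the trees be stars with weights $w=\gamma/a$. All absolute row and column sums of $A$ are at most $\gamma$, so $A\in\cA(\gamma,R,2)$. The largest $a$ allowed in \eqref{eq:block} satisfies $a^2\asymp1/\eps$. Thus $N\ge c/\eps$.

Next let the trees have depth $m$, with branching $s_t$ and edge weights $\gamma/\sqrt{s_t}$ at depth $t$. Then $(*)$ applies, $a=W$, and $w^2=\gamma^{2m}/W\asymp\gamma^{2m(1+\beta)}$. For the largest $m$ allowed in \eqref{eq:block},
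\[
N>W^2/2\asymp\gamma^{-4m\beta}\asymp\eps^{-2\beta/(1+\beta)}.
\]

\subsection{Two glued trees hidden in a Hadamard network}

Let $m$ be the largest integer with $\gamma^{2m}>\eps$, so that $\sqrt W\asymp\eps^{-\beta/2}$. For $t\le m$ redefine $s_{2m+1-t}=s_t$, and let $s=\max_ts_t\le2\lambda^2$. We show that $N\ge c\sqrt W$.

\paragraph{The construction.} There are $2m$ \emph{levels}. Level $t$ consists of $W^2/s_t$ \emph{gates}, each with $s_t$ left ports and $s_t$ right ports. The right ports of each level will be matched with the left ports of the next. A \emph{wire} is a matched pair of ports, a left port of level $1$, or a right port of level $2m$. The wires are the indices of $A$. They form layers $V_0,\dots,V_{2m}$, each of size $W^2$.

Fix a gate of level $1$ as a root, and let $i$ be one of its left ports. Join its right ports to distinct gates of level $2$, join all their right ports to distinct gates of level $3$, and continue to level $m$. This gives a tree with $s_1\cdots s_{t-1}$ gates at level $t$. Each of its gates has one \emph{parent port}, which leads towards $i$. Its $W$ right ports at level $m$ are its \emph{leaves}. Build the mirror image of this tree at $j$, on levels $2m,\dots,m+1$. Ports that are not leaves, not $i$ or $j$, and not used by tree edges are \emph{free}.

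The remaining choices are uniform and independent:
\begin{itemize}
\item a matching of the two sets of leaves, whose wires we call \emph{bridges};
\item a matching of the free ports between each two consecutive levels;
\item the names of the wires within each layer, except for $i$ and $j$;
\item a numbering of the left ports and of the right ports of each gate;
\item a sign $\sigma_u$ for every wire $u$, including $i$ and $j$.
\end{itemize}
Let $H^{(t)}$ be a Hadamard matrix of order $s_t$, which exists because $s_t$ is a power of two. If $u$ is on left port number $a$ and $v$ is on right port number $b$ of a gate of level $t$, put
\[
A_{u,v}=\gamma\,s_t^{-1/2}\chi_u\sigma_u\sigma_vH^{(t)}_{a,b}.
\]
All other entries are zero. Here $\chi_u=1$ unless $u$ is a bridge. Each bridge $u$ lies on exactly one directed path from $i$ to $j$, and $\chi_u$ is the product of the Hadamard entries along that path.

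Each block of $A$ is $\gamma$ times an orthogonal matrix, and $(*)$ applies. There are exactly $W$ directed paths from $i$ to $j$, each of weight $\sigma_i\sigma_j\gamma^{2m}/W$. Hence
\[
C_{i,j}=\sigma_i\sigma_j\gamma^{2m},
\]
and an $\eps$-accurate estimate determines $\sigma_i\sigma_j$.

We allow the algorithm a stronger access: it may \emph{open} the gate on either side of any wire that it names. Opening reveals the names on all numbered ports of the gate and all its entries. Each original access can be simulated by one opening. By averaging over its random choices, we may assume that the algorithm is deterministic and makes at most $N$ openings, none of them repeated.

\paragraph{An auxiliary experiment.} We answer the same algorithm using a growing forest of \emph{copies} of gates. Each copy has a hidden \emph{location}, which is a gate of its level, and its own uniform port numbering. Initially there are two copies, located at the roots and attached to $i$ and $j$.

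When a copy is opened, every port except the one through which it was created receives a new wire. This wire has a uniformly chosen unused name in its layer, and a new copy is created at its other end, if there is one. That end is located as follows.
\begin{itemize}
\item From a tree edge, it is the other end of the edge.
\item From a leaf, it is a uniform leaf of the other tree.
\item From a free port, it is a uniform free port on the facing side of the adjacent level.
\end{itemize}
All these choices are made \emph{with replacement}. If the algorithm mentions an unused name, one end of that wire is located at a uniform port on the appropriate side of a level. A copy is created there, and the other end is located by the rules above. An opened copy displays its scaled Hadamard matrix with fresh uniform row and column signs.

A \emph{collision} occurs when two copies have the same location. The auxiliary experiment can be taken independent of $\sigma_i\sigma_j$ and coupled with the real one so that their answers agree until the first collision. To see this, expose the real matchings, names and numberings only as needed. Sampling with replacement differs from sampling without replacement only when it selects a used port, and this produces a collision. Before a collision, a newly opened gate has exactly one previously named wire. The signs $\sigma_u$ of its other $2s_t-1$ wires have not appeared in any answer. They make the displayed pattern of row and column signs uniform, even conditionally on the whole unsigned structure, on $\sigma_i,\sigma_j$, and on the earlier answers. Consequently,
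\begin{equation}\label{eq:success}
\pr[\text{the algorithm finds }\sigma_i\sigma_j]\le\tfrac12+\pr[\text{collision}].
\end{equation}

\paragraph{The probability of a collision.} We work in the auxiliary experiment, continued to the end regardless of collisions. Give the ports on each side of each gate a fixed reference order, with the parent port first if there is one. The numbering of a copy is specified by two independent uniform objects: the number of its creation port, and the relative numbering of its other ports. The answers depend only on the names, the signs and the numbers of the creation ports.

Condition on these three. This fixes the forest, which has at most $Q=(2s+1)N+2$ copies. The choices of locations and the relative numberings remain independent and uniform.

Consider first the copies located by choosing a uniform free port, or a uniform port for an unused name. Each choice is among at least $W^2-W$ ports. At most $W+sQ$ of these belong to tree gates or to locations of earlier copies. So the probability that some such choice hits one of them is at most
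\begin{equation}\label{eq:coll1}
\frac{Q(W+sQ)}{W^2-W}.
\end{equation}
Call a copy \emph{core} if it is joined to an initial copy by tree edges and bridges only. Outside the event just bounded, the copies located at tree gates are exactly the core copies, and only core copies can collide.

Deleting the bridges divides the core copies into \emph{pieces}. Each piece is located injectively on a connected part of one of the two trees. If two connected parts of a rooted tree meet, then the gate nearest the root in one of them lies in the other. We may take the former part to come from a piece entered through a bridge. Indeed, the two initial pieces lie in different trees, and a piece containing the root has the root as its nearest gate.

A core collision therefore yields copies $z,z'$ in different pieces with the same location, where $z$ was reached from a bridge by following parent ports only. Fix $z$ and $z'$, and suppose by symmetry that $z$ has level $t\le m$. The path to $z$ must end by leaving copies of levels $m,m-1,\dots,t+1$ through their parent ports. The forest fixes the port numbers used on this path. Each of these copies was created from the right, so the number of its parent port is still uniform. This event has probability at most $1/(s_{t+1}\cdots s_m)$.

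On this event, the location of $z$ is the level-$t$ ancestor of the uniform leaf at which its piece was entered. That leaf does not affect which copies are core or how they divide into pieces, since all tree gates of a level have the same pattern of ports. Nor does it affect the locations in other pieces, which have their own starting points. Hence the location of $z$ equals that of $z'$ with conditional probability at most $1/(s_1\cdots s_{t-1})$.

The product of these two bounds is $s_t/W$. Summing over pairs and adding \eqref{eq:coll1} gives
\[
\pr[\text{collision}]\le\frac{sQ^2}{W}+\frac{Q(W+sQ)}{W^2-W}.
\]
This is less than $1/6$ if $W$ is large and $N\le c\sqrt W$ for a small $c=c(\lambda)>0$. By \eqref{eq:success}, the success probability is then less than $2/3$. This proves the bound of order $\eps^{-\beta/2}$ and completes the proof of Theorem~\ref{thm:lower}. \qed

\section{Conclusion}\label{sec:concl}

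Theorems~\ref{thm:upper} and~\ref{thm:lower} determine the dimension-free cost of one entry of the inverse, up to logarithmic factors, for every $\gamma<1$ and $R\ge\gamma$. The best error attainable from $N$ samples is of order $N^{-1}$ up to the Ulam-von Neumann barrier. Past the barrier the rate deteriorates continuously, and it reaches $N^{-1/2}$ only at $R\gamma^3=1$.

These are worst-case results. We have not optimized the logarithmic factors, which are large, and we make no claim about practical running times. Three questions remain open here: the optimal exponent for a whole column in the maximum norm, the exponent for nonsymmetric matrices when only row samples are available, and the exponent for symmetric matrices, where polynomial acceleration can shorten the Neumann series.

\appendix

\section{Proof of Lemma~\ref{lem:walk}}\label{app:walk}

We treat forward walks; backward walks are symmetric. Put $\bar G=|G|/\lambda$, and run a branching process for $t$ generations from one particle at $u$ with sign $+1$. A particle at $w$ has a Poisson number of children with mean $\sum_v\bar G_{w,v}$. Each child is placed by a row sample at $w$, and its sign is its parent's sign times the sign of the sampled entry.

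Let $J$ be the total number of particles. Stop and fail as soon as it is known that $J>Z$. Otherwise choose $l$ uniformly from $\{1,\dots,Z\}$ and return the position and sign of the $l$-th particle of generation $t$, failing if there is no such particle. The cost is $O(Z)$.

In the unstopped process, the expected number of particles of generation $t$ at $v$ with sign $\sigma$ is $Z$ times \eqref{eq:walk}. Each pair $(v,\sigma)$ is therefore returned with at most its prescribed probability, and the total variation distance is at most $\ex[J;\,J>Z]/Z$.

Put $a=1/(4M^3(K+1)^2)$ and $b=2aM(K+1)\le1$, so that $Mb^2=a$. Let $\psi_t(u)=\log\ex e^{aJ}$ for the unstopped process of depth $t$ started at $u$. Then $\psi_0=a\one$ and, with the exponential taken entrywise,
\[
\psi_t=a\one+\bar G\big(e^{\psi_{t-1}}-\one\big).
\]
We claim that $\psi_t\le2a\sum_{l=0}^t\bar G^l\one\le b\one$ for $t\le K$. The second inequality follows from Definition~\ref{def:class}. The first follows by induction, since $e^x-1\le x+x^2$ on $[0,1]$ gives
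\[
\psi_t\le(a+Mb^2)\one+\bar G\psi_{t-1}=2a\one+\bar G\psi_{t-1}.
\]
Thus $\ex e^{aJ}\le e$. Since $aZ\ge1$, we have $J/Z\le e^{a(J-Z)}$ whenever $J>Z$. The total variation distance is therefore at most $e^{1-aZ}\le\eta$. \qed

\section{Computation of the entire matrix inverse}\label{app:whole}

When all entries are wanted, every sample can be shared among them. The following theorem counts accesses only, and not the arithmetic needed to invert the sampled matrix.

\begin{theorem}\label{thm:whole}
(a) Suppose that $\|A\|_1,\|A\|_\infty\le a$ and $\|(I-A)^{-1}\|_2\le\kappa$, where $a,\kappa\ge1$, and let $0<\eps\le1$. Sample every row of $A$ at a rate $D\ge c_0a\kappa^3\log(2d)/\eps$, where $c_0$ is a sufficiently large absolute constant. Let $\tilde A$ be the matrix of inclusion estimates. With probability at least $4/5$, the matrix $\tilde C=(I-\tilde A)^{-1}$ exists and
\[
\max_{i,j}|\tilde C_{i,j}-C_{i,j}|\le\eps .
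\]
In particular, on $\cA(\gamma,R,M)$ an expected number $O(d\eps^{-1}\log(2d))$ of row samples suffices.

(b) If $d\ge1/\eps$, an algorithm that achieves this accuracy with probability $2/3$ for all $d\times d$ matrices in $\cA(\gamma,R,M)$ needs $\Omega(d/\eps)$ accesses.
\end{theorem}
\begin{proof}
(a) We use the following Bernstein inequality \cite[Theorem~6.2]{Tro}. Let $X_l$ be independent, centered, symmetric $n\times n$ random matrices with $\ex X_l^p\preceq\frac{p!}2b^{p-2}B_l$ for all integers $p\ge2$, where the $B_l$ are positive semidefinite. With $\varsigma=\|\sum_lB_l\|_2$, for all $x\ge0$,
\[
\pr\Big[\lambda_{\max}\Big(\sum_lX_l\Big)\ge x\Big]\le n\exp\Big(-\frac{x^2}{2(\varsigma+bx)}\Big).
\]

The entries of $\Delta=\tilde A-A$ are independent and centered. With $\mu=D|A_{u,v}|>0$,
\[
\ex|\Delta_{u,v}|^p=D^{-p}\Big(\mu^pe^{-\mu}+\Big(\frac{\mu}{e^\mu-1}\Big)^p(1-e^{-\mu})\Big)\le2\,p!\,D^{-p}\min\{\mu,1\}.
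\]
Apply the inequality to the matrices $\Delta_{u,v}(e_ue_{d+v}^\top+e_{d+v}e_u^\top)$, with $n=2d$, $b=1/D$ and $\varsigma\le4a/D$. With probability at least $0.9$,
\[
\|\Delta\|_2^2=O(a\log(2d)/D)\le\eps/(4\kappa^3).
\]
Next apply it with $n=1$ to $\pm[C\Delta C]_{i,j}=\pm\sum_{u,v}C_{i,u}\Delta_{u,v}C_{v,j}$. Here $b=\kappa^2/D$ and $\varsigma\le4\kappa^4/D^2$. By a union bound, with probability at least $0.9$,
\[
\max_{i,j}|[C\Delta C]_{i,j}|=O(\kappa^2\log(2d)/D)\le\eps/2 .
\]
On these events $\|\Delta\|_2\le1/(2\kappa)$, so $\tilde C$ exists and $\|\tilde C\|_2\le2\kappa$. The identity
\[
\tilde C-C=C\Delta C+C\Delta\tilde C\Delta C
\]
then gives the error bound. The expected number of samples is at most $d(1+aD)$. On $\cA$ we may take $a=\max\{1,MR\}$ and $\kappa=M/(1-\gamma)$.

(b) Let $n=\lfloor\gamma/(2\eps)\rfloor$. Let $A$ be the direct sum of $\lfloor d/(2n)\rfloor$ two-layer matrices, padded with zeros, each having one $n\times n$ block of independent uniform entries $\pm\gamma/n$. Then $A\in\cA$ and $C=I+A$. An $\eps$-accurate estimate determines all of the at least $dn/4$ signs. An access reveals at most one of them, and an algorithm that leaves a sign unseen succeeds with probability at most $1/2$.
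\end{proof}

\begin{remark}
Suppose that $P$ is irreducible and a single chain is run until it has left every state at least $N$ times, as is the case when the algorithm of \cite{GHKLN} stops. The first $N$ departures from each state are independent row samples. With $D=N/(2a)$, they supply all the Poisson counts in part (a), except with probability at most $de^{-N/6}$. For $N\ge2c_0a^2\kappa^3\log(2d)$, that same trajectory therefore gives a maximum entrywise error $O(a^2\kappa^3\log(2d)/N)$, with no requirement that $\rho(|A|)<1$.
\end{remark}

\end{document}
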